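\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{notation}{Notation}
\newcommand{\sg}[2]{\left\lceil #1\right\rfloor^{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title{\LARGE\bf Discontinuous integral control without velocity or observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discontinuous integral controllers reject Lipschitz perturbations exactly with a continuous control signal. For relative degree two or more they use derivatives of the output, either measured or supplied by an observer. We show that neither is needed. The plant is $My^{(n)}=u+\rho(t)$, $n\ge2$, where $M$ is an unknown constant symmetric positive definite matrix within known bounds, and $\rho$ has a known Lipschitz constant $L$. We construct a decentralized PI controller, whose only state is one integrator per output, that achieves global finite time stability. Its two gains are bounded functions of the output and of the integrator state. The integral gain can be kept arbitrarily close to any constant $k>L$. It cannot be constant: a volume argument shows that it has to oscillate at every scale, at a rate that the construction attains up to a constant factor. The same controller gives local exact tracking for robot manipulators. The design contains frequencies that must be large enough, and we give no numerical bound for them.
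\end{abstract}

\section{Introduction}

The plant studied here is $My^{(n)}=u+\rho(t)$, with $y,u\in\R^m$ and $n\ge2$, written as
\begin{equation}\label{plant}
M\dot x_1=x_2,\qquad \dot x_i=x_{i+1}\quad(1<i<n),\qquad \dot x_n=u+\rho(t),\qquad y=x_1 .
\end{equation}
The constant matrix $M$ is only known to lie in the set $\cM$ of symmetric matrices with eigenvalues in a given interval $[\mu_1,\mu_2]$, $\mu_1>0$. Each component of the perturbation $\rho$ has Lipschitz constant at most $L$, and $\rho$ may be unbounded. For $n=2$ this is a mechanical system with inertia $M$, position error $y$ and momentum $x_2$. The task is to bring $y$ to zero in finite time and keep it there, with a continuous control and measuring only $y$.

For one output of relative degree one, the Super-Twisting controller \cite{Lev93} does this with a proportional term and a discontinuous integrator. Moreno \cite{Mor15} extended it to $n=2$, $m=1$, $M=1$ by adding a velocity term:
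\begin{equation}\label{dic}
u=-k_1\sg{x_1}{1/3}-k_2\sg{x_2}{1/2}+z,\qquad \dot z=-k_3\sg{x_1}{0}.
\end{equation}
He pointed out that the integrator can do without the velocity. For the remaining velocity term he proposed a second order observer, which need not itself be robust against $\rho$. This output feedback has three states. The standard alternative, a second order differentiator \cite{Lev03} and an input integrator, has four. It is natural to ask how far this economy goes. \emph{Can the discontinuous integrator also take over the work of the observer, and be the only state of the controller?}

Later work has produced other continuous algorithms for $n=2$ \cite{Kam16,Tor17}, extensions to arbitrary relative degree \cite{Chi15,Mer20}, observer-based versions \cite{Mer18}, and tuning rules and exact certificates for (\ref{dic}) \cite{Per21,Zap26}. All these controllers use measured or estimated derivatives of $y$. The suboptimal algorithm \cite{Bar97} avoids the velocity by detecting and storing the extrema of $y$, but its control is discontinuous for $n=2$. The low order regulators of \cite{Nat19} assume a stable plant and an exosystem. Linear theory suggests a negative answer. For $m=1$, a proper linear controller with integral action gives a characteristic polynomial $Ms^{n+1}a(s)+b(s)$, with $\deg b$ at most the order of the controller. So at least $n$ states are needed, even for constant $\rho$.

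We show that the answer is positive, for every $n$ and $m$. It suffices to let the two gains of a Super-Twisting type controller depend on the output and on the integrator state. We also show that the integral gain must depend on the integrator state, and we find the exact order of the oscillation required. To our knowledge, exact rejection of Lipschitz perturbations by output feedback with one state per output was previously known only for relative degree one.

The proof makes the plant behave, on average, like the error system of Levant's differentiator \cite{Lev03}. That system has an output injection in every equation, while the plant has an input only in the last one. Producing such terms by oscillatory inputs is an idea from generalized sampled-data holds \cite{Kab87} and vibrational control \cite{Mee80,Mor04}, which use an external clock. Adding oscillations one at a time, each much faster than the last, goes back to Nash \cite{Nas54}. Here the only available clock is the integrator. It reverses whenever $y$ changes sign, and it must also converge to $-\rho$.

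Section \ref{sec:main} states the results and Section \ref{sec:proof} proves them. Section \ref{sec:ex} writes out the controller for a single mass and treats robot manipulators. Section \ref{sec:end} concludes.

\begin{notation}
We write $\sg{y}{p}=|y|^p\operatorname{sign}(y)$ for scalars, and apply this componentwise to vectors. On $\R^m$, $|\cdot|$ is the maximum norm, and the index $a\in\{1,\dots,m\}$ denotes a component. Throughout, $N=n+1$. With $z\in\R^m$ the integrator state, we put
\[
x_N=z+\rho,\qquad x=(x_1,\dots,x_N),\qquad \|x\|=\max_{1\le i\le N}|x_i|^{1/(N+1-i)} .
\]
The dilation $\Delta_sx=(s^Nx_1,\dots,s\,x_N)$ satisfies $\|\Delta_sx\|=s\|x\|$.
\end{notation}

\section{Discontinuous PI Controller}\label{sec:main}

The controller is
\begin{equation}\label{pi}
\begin{array}{rcl}
u_a&=&-k_{P,a}(y_a,z_a)\sg{y_a}{1/N}+z_a,\\[2pt]
\dot z_a&=&-k_{I,a}(y_a,z_a)\sg{y_a}{0},
\end{array}\qquad a=1,\dots,m .
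\end{equation}
All integral gains below take values in $(0,2k)$ for a fixed $k$. A solution is a locally absolutely continuous curve that satisfies the equations almost everywhere, except that where the argument of $\sg{\cdot}{0}$ vanishes we only require $|\dot z_a|\le2k$. This includes all Filippov solutions \cite{Fil88}. With bounded gains, solutions exist and extend to $[0,\infty)$.

\begin{theorem}\label{th:main}
Let $n\ge2$, $m\ge1$, $0<\mu_1\le\mu_2$, $k>L\ge0$ and $0<\eta<k-L$. There are bounded functions $k_{P,a}$, $k_{I,a}$, smooth on $\{y_a\neq0\}$, with
\[
|k_{I,a}-k|<\eta ,
\]
and constants $A\ge1$, $T>0$ with the following property. For every constant $M\in\cM$ and every $\rho$ with Lipschitz constant $L$, every solution of (\ref{plant}), (\ref{pi}) satisfies
\begin{equation}\label{S}
\|x(t)\|\le A\|x(0)\|\quad\text{for }t\ge0,\qquad x(t)=0\quad\text{for }t\ge T\|x(0)\| .
\end{equation}
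\end{theorem}

Since $k_{P,a}$ is bounded, the control is continuous and $|u+\rho|\le C\|x\|$. Its oscillations die out with the error, and $u=-\rho$ after the transient. The proportional gain that we construct is large and takes both signs.

The threshold $L$ for $k$ cannot be lowered, because $z$ has to follow a ramp of slope $L$. The number of states cannot be lowered either. If a continuous law $u=U(y,z)$ holds $y\equiv0$ for every constant $\rho$, then $U(0,\cdot)$ is onto $\R^m$. When $U(0,\cdot)$ is locally Lipschitz, this forces $\dim z\ge m$.

The gains vary on arbitrarily small scales near $y_a=0$, so one may fear a high sensitivity to noise. In fact the accuracy has the same order as in differentiator-based homogeneous designs \cite{Lev03,Lev05}.

\begin{theorem}\label{th:noise}
For the controller constructed in Theorem \ref{th:main} there are constants $A',T'$ with the following property. If (\ref{pi}) receives $y+\nu(t)$ instead of $y$, with $\nu$ measurable and $|\nu|\le\varepsilon$, then
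\[
\|x(t)\|\le A'\max\{\|x(0)\|,\varepsilon^{1/N}\}\quad\text{for }t\ge0,\qquad
\|x(t)\|\le A'\varepsilon^{1/N}\quad\text{for }t\ge T'\|x(0)\| .
\]
In particular, the final output error is $O(\varepsilon)$.
\end{theorem}

Theorem \ref{th:main} allows every small $\eta>0$. The next result shows that it fails for $\eta=0$, and that the small scale structure cannot be avoided.

\begin{theorem}\label{th:nec}
Let $n\ge2$ and fix $M\in\cM$. Consider the Filippov solutions of (\ref{plant}) with constant $\rho$ and any controller $u=U(y,z)$, $\dot z=g(y,z)$, $z\in\R^m$, where $U$ and $g$ are measurable and locally bounded.
\begin{enumerate}
\item If $g$ is Lipschitz in $z$, uniformly on bounded sets of $(y,z)$, then there are no $A,T$ for which (\ref{S}) holds, even for small $\|x(0)\|$ only.
\item Suppose that (\ref{S}) holds for all constant $\rho$, and that the distribution $\operatorname{div}_zg$ is a locally integrable function. Then for every $z_0\in\R^m$ and $s>0$, the mean value of $|\operatorname{div}_zg|$ over the box $\{|y|<s^N,\ |z-z_0|<s\}$ is at least
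\begin{equation}\label{lower}
\frac{(2A)^{1-D}}{T\,s},\qquad D=\tfrac12\,mN(N+1).
\end{equation}
\end{enumerate}
For the controller constructed in Theorem \ref{th:main}, this mean value is at most $C/s$.
\end{theorem}

For $n=2$, $m=1$, the proportional gain must depend on $z$ as well. Suppose that $u=h(y)+z$ with $h$ continuous, and that $\rho$ is constant. Then $H=x_2^2/(2M)-\int_0^yh-yx_3$ satisfies $\dot H=k_I|y|\ge0$. A solution starting with $y=0$, $x_2\ne0$ therefore cannot converge to $x=0$.

The gains are homogeneous for a discrete group of dilations. For an integer $d$, let $\cH_d$ be the set of smooth real functions $F$ on $(\R\setminus\{0\})\times\R$ such that
\begin{itemize}
\item $F(4^Ny,4z)=4^dF(y,z)$;
\item for some integer $J$, all the functions $F(y,\cdot)$ with $0<|y|\le1$ have period $2\pi4^J$.
\end{itemize}
There is then a common period of this form on every bounded range of $y$. Degrees add under products. Compactness and scaling give
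\begin{equation}\label{Hd}
|F|\le C|y|^{d/N},\qquad F_y\in\cH_{d-N},\qquad F_z\in\cH_{d-1},
\end{equation}
where $F_y,F_z$ are the partial derivatives. For $1\le d<N$ we put $F(0,z)=0$. Integrating the bounds on $F_y$ and $F_z$ then gives, for bounded $y,y'$,
\begin{equation}\label{holder}
|F(y,z)-F(y',z')|\le C\big(|y-y'|^{d/N}+|z-z'|\big).
\end{equation}
We will obtain $k_{P,a},k_{I,a}\in\cH_0$.

\section{Stability of the closed loop system}\label{sec:proof}

We work with the larger class of \emph{injected systems}
\begin{equation}\label{inj}
M\dot x_1=x_2+\psi_1,\qquad \dot x_i=x_{i+1}+\psi_i\quad(2\le i\le n),\qquad \dot z_a=-\kappa_a\sg{y_a}{0},
\end{equation}
where still $y=x_1$ and $x_N=z+\rho$. The components $\psi_{i,a}\in\cH_{N-i}$ and the gains $\kappa_a\in\cH_0$ are evaluated at $(y_a,z_a)$, and $\sup|\kappa_a-k|<\eta$. We call (\ref{inj}) \emph{stable} if (\ref{S}) holds with constants independent of $M\in\cM$, of $\rho$ and of the solution.

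If $\psi_1=\dots=\psi_{n-1}=0$, then (\ref{inj}) is the closed loop (\ref{plant}), (\ref{pi}) with
\begin{equation}\label{gains}
k_{P,a}=-\psi_{n,a}/\sg{y_a}{1/N}\in\cH_0,\qquad k_{I,a}=\kappa_a .
\end{equation}
We start from a stable injected system and remove these $m(n-1)$ scalar injections one at a time.

Stability is tested with a form of the contraction criterion of \cite{Lev05}. Let $W(x,z)$ be continuous, with $W(\Delta_4x,4z)=4W(x,z)$ and $C^{-1}\|x\|\le W\le C\|x\|$. It may depend on $M$, provided that $C$ does not. Write $W(t)$ for its value along a solution. Given $A\ge1$ and $T>0$, call a solution on $[0,\tau]$, $\tau\le T$, \emph{bad} if $W(0)\le1$, $W\le2A$ on $[0,\tau]$, and
\[
\text{either}\quad W(\tau)=2A,\qquad\text{or}\quad \tau=T\ \text{ and }\ W(T)\ge\tfrac14 .
\]
A system satisfying (\ref{S}) with constants $A,T$ has no bad solution for $W=\|x\|$. The converse holds with other constants.

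\begin{lemma}\label{lem:contr}
If for some $W,A,T$ an injected system has no bad solution, then it is stable.
\end{lemma}

\begin{IEEEproof}
Let $s=4^j$, $j\in\mathbb Z$. If $(x,z)$ is a solution for $\rho$, then $(\Delta_sx(t/s),sz(t/s))$ is a solution for $s\rho(t/s)$, which has the same Lipschitz constant. So the hypothesis gives
\begin{equation}\label{contr}
W(t_0)\le s\quad\Longrightarrow\quad W\le2As\ \text{ on }[t_0,t_0+sT],\qquad W(t_0+sT)\le s/4 .
\end{equation}
Repeating (\ref{contr}) with the same $s$ gives $W\le2As$ for all $t\ge t_0$. Using it with $s,s/4,s/16,\dots$ then gives $W=0$ for $t\ge t_0+\frac43sT$. Take $t_0=0$ and $W(0)\le s<4W(0)$, or let $s\to0$ if $W(0)=0$.
\end{IEEEproof}

We will take limits of bad solutions three times. In each case the outputs are uniformly bounded, so the right-hand sides have a common period in $z$. We shift $z$ by a multiple of this period, and $\rho$ by the opposite amount, so that $z(0)$ and $\rho(0)$ are bounded. This does not change $x$. We extend each solution as a constant after its final time $\tau$. Along a subsequence, $\tau$ and $M$ converge, and $z$ and $\rho$ converge uniformly. What remains to be checked is that the other variables are equicontinuous, and which equations the limit satisfies.

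\subsection{Proof of Theorem \ref{th:main}}

\subsubsection{The initial system}
For $m=1$, $M=1$, the next lemma is the convergence of Levant's differentiator \cite{Lev03}. We follow his recursive choice of gains, and give a proof to cover the unknown matrix.

\begin{lemma}\label{lem:base}
There are $l_1,\dots,l_n>0$ such that (\ref{inj}) is stable for $\psi_i=-l_i\sg{y}{(N-i)/N}$ and $\kappa_a=k$.
\end{lemma}

\begin{IEEEproof}
We use induction on $n\ge0$. For $n=0$ the system is $\dot x_1=-k\sg{x_1}{0}+\dot\rho$, which is stable because $k>L$. Suppose that $l'_1,\dots,l'_{n-1}$ work for order $n-1$ and $M=I$, with constants $A,T$. For $\lambda>0$ put
\[
l_1=\lambda^{n/N},\qquad l_i=l'_{i-1}\lambda^{(N-i)/N}\quad(2\le i\le n),\qquad v=\sg{\lambda y}{n/N}.
\]
Then $M\dot y=x_2-v$. The vector $x'=(x_2,\dots,x_N)$ obeys the system of order $n-1$, with $v$ in place of its output $x_2$ in the injections and in the sign. Let
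\[
e=\lambda y-\sg{x_2}{N/n}=\sg{v}{N/n}-\sg{x_2}{N/n},\qquad E=e^\top Me,\qquad W=\max\{E^{1/(2N)},\|x'\|\},
\]
where $\|x'\|$ is the homogeneous norm for order $n-1$. For fixed $\lambda$, this $W$ is admissible in Lemma \ref{lem:contr}.

Along a bad solution, $v$, $x'$ and $\dot x'$ are bounded independently of $\lambda$. The scalar map $\sg{\cdot}{N/n}$ is increasing and locally Lipschitz, so $e^\top(v-x_2)\ge cE$ for some $c>0$. Hence
\[
\dot E\le-2\lambda e^\top(v-x_2)+C\le-2c\lambda E+C,\qquad E(t)\le \exp(-2c\lambda t)+\frac{C}{2c\lambda}.
\]
Suppose that bad solutions exist for a sequence $\lambda\to\infty$. By this bound, for large $\lambda$ the final condition on $W$ is met by $\|x'\|$. Also $v-x_2\to0$ uniformly away from $t=0$. A uniform limit of $x'$ is thus a bad solution of the system of order $n-1$, which is impossible. So Lemma \ref{lem:contr} applies for all large $\lambda$.
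\end{IEEEproof}

Theorem \ref{th:main} follows from Lemma \ref{lem:base}, formula (\ref{gains}) and $m(n-1)$ applications of the next lemma: first with $i=1$ and each $a$, then with $i=2$, and so on.

\begin{lemma}\label{lem:remove}
Let (\ref{inj}) be stable, let $1\le i\le n-1$, and suppose that $\psi_{i'}=0$ for all $i'<i$. Fix $a$. One can replace $\psi_{i,a}$ by $0$, and modify $\psi_{i+1,a}$ and $\kappa_a$, so that the result is again a stable injected system.
\end{lemma}

The rest of this subsection proves Lemma \ref{lem:remove}. Put
\[
d=N-i\ge2,\qquad \gamma=d/N,\qquad \psi=\psi_{i,a}\in\cH_d,\qquad g=-\kappa_a\sg{y}{0}\in\cH_0 .
\]
When $y,z$ appear as arguments of these functions, or of those defined next, they are scalars.

\subsubsection{The oscillating terms}
Fix a smooth even function $\zeta:\R\to[0,1]$ with $\zeta=0$ on $[-1,1]$ and $\zeta=1$ outside $[-2,2]$. Let $\chi(y)=\zeta(y)-\zeta(4^{-N}y)$. Let $\varphi$ be smooth, supported in $\{\frac12<|y|<4^{N+1}\}$, and equal to $1$ near the support of $\chi$. For $j\in\mathbb Z$ put $\chi_j(y)=\chi(4^{-Nj}y)$ and $\varphi_j(y)=\varphi(4^{-Nj}y)$. Then $\sum_j\chi_j=1$ for $y\ne0$, and at most two of the $\varphi_j$ are nonzero at any point. For $B>0$ and a phase $\theta\in\R$ define
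\begin{align}
\vartheta_j&=4^{-j}\theta+B\,4^{-Nj}y,\qquad\qquad Q(y)=\sum_j4^{2dj}\varphi_j(y)\varphi_j'(y),\nonumber\\
P(y,\theta)&=B\sum_j4^{dj}\varphi_j(y)\cos\vartheta_j,\label{P}\\
R(y,z,\theta)&=\frac2B\sum_j\chi_j(y)\Big[4^{-dj}\psi(y,z)\cos\vartheta_j+4^{(N-2d)j}Q(y)\sin2\vartheta_j\Big].\label{R}
\end{align}
Since $Q\in\cH_{2d-N}$, (\ref{Hd}) gives $|R|\le C/B$ with $C$ independent of $B$. Fix $B$ so large that $|R|\le\frac12$ and $\sup|\kappa_a/(1+R)-k|<\eta$. For this $B$,
\begin{equation}\label{Pbound}
|P|\le C|y|^{\gamma},\qquad |P_y|\le C|y|^{\gamma-1},
\end{equation}
and the same bounds hold for each term of (\ref{P}).

Let $\langle\cdot\rangle$ denote the mean over $\theta$ for fixed $y\neq0$ and $z$. We claim that
\begin{equation}\label{means}
\langle R\rangle=0,\qquad \langle(P-\psi)(1+R)\rangle=0,\qquad \langle P_y(1+R)\rangle=0,\qquad \langle PP_y(1+R)\rangle=0 .
\end{equation}
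Clearly $\langle R\rangle=\langle P\rangle=\langle P_y\rangle=0$. The frequencies $4^{-j}$ and $2\cdot4^{-j}$ in $R$ are distinct powers of two. On the support of $\chi_j$, the $j$th terms of $P$ and $P_y$ are
\[
B\,4^{dj}\cos\vartheta_j\qquad\text{and}\qquad -B^2\,4^{(d-N)j}\sin\vartheta_j .
\]
So $\langle PR\rangle=\sum_j\chi_j\psi=\psi$ and $\langle P_yR\rangle=0$, which proves the second and third identities.

For the fourth, $\langle PP_y\rangle=\frac12\partial_y\langle P^2\rangle=\frac12B^2Q$. In $PP_y$, a product of terms with indices $j\ne j'$ has the frequencies $|4^{-j}\pm4^{-j'}|$. These are not powers of two, so the product is orthogonal to $R$. The product with $j=j'$ has the frequencies $0$ and $2\cdot4^{-j}$, and it equals $-\frac12B^34^{(2d-N)j}\sin2\vartheta_j$ on the support of $\chi_j$. Hence $\langle PP_yR\rangle=-\frac12B^2Q\sum_j\chi_j=-\frac12B^2Q$, and (\ref{means}) is proved.

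For a positive integer $\omega$ put $p(y,z)=P(y,\omega z)$. The new system is defined by
\begin{equation}\label{new}
\tilde\kappa_a=\frac{\kappa_a}{1+R(y,z,\omega z)},\qquad \tilde g=-\tilde\kappa_a\sg{y}{0},\qquad \tilde\psi_{i,a}=0,\qquad \tilde\psi_{i+1,a}=\psi_{i+1,a}+\tilde g\,p_z ,
\end{equation}
with all other terms unchanged. Shifting the index $j$ shows that $p\in\cH_d$ and $\tilde\kappa_a\in\cH_0$, with periods that can be chosen independently of $\omega$. So (\ref{new}) defines an injected system.

Let $\xi$ agree with $x$, except that
\[
\xi_{i+1,a}=x_{i+1,a}-p(y_a,z_a).
\]
By (\ref{Pbound}), $W=\|\xi\|$ is admissible in Lemma \ref{lem:contr}. Let $A,T$ be the constants of the old system. We will show that for large $\omega$ the new system has no bad solution.

Write $Y=y_a(t)$ and $Z=z_a(t)$ along a solution. By the chain rule, which is justified below, $(\xi,z)$ satisfies the equations of the old system with exactly three changes:
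\begin{equation}\label{changes}
\psi\ \text{ is replaced by }\ p;\qquad -p_y\dot Y\ \text{ is added to }\ \dot\xi_{i+1,a};\qquad g\ \text{ is replaced by }\ \tilde g .
\end{equation}
Here $p_y\dot Y$ is taken to be $0$ where $Y=0$. The time spent at the phase $\theta=\omega Z$ is proportional to $1+R$, so (\ref{means}) says that the three changes vanish on average. The difficulty is that $p_y$ is unbounded near $Y=0$, where averaging does not apply.

\subsubsection{An estimate near $Y=0$}
The next lemma is in the spirit of the estimates for roots of smooth functions in \cite{Ghi13}.

\begin{lemma}\label{lem:tv}
Let $i\ge1$, $0<\gamma\le1$ and $Y\in C^i[0,\tau]$, with $Y^{(i)}=f_1+f_2+f_3$. Suppose that $f_1$ is continuous with total variation $V<\infty$, that $|f_2(t)-f_2(t')|\le c|t-t'|^\gamma$, and that $|f_3|\le c|Y|^{\gamma/(i+\gamma)}$. Then
\[
\int_{\{|Y|\le S\}}|\dot Y|\,dt\le C\,(1+\tau+V)\,S^{1-1/(i+\gamma)}\qquad(0<S\le1),
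\]
where $C$ depends only on $i,\gamma,c$.
\end{lemma}

\begin{IEEEproof}
Let $\ell=S^{1/(i+\gamma)}\le1$. Divide $[0,\tau]$ into at most $1+(\tau+V)/\ell$ intervals $I$ of length at most $\ell$, on each of which $f_1$ has variation at most $\ell$. It suffices to show that each $I$ contributes at most $CS$.

If $Y$ takes each value in $[-S,S]$ at most $i$ times on $I$, the contribution is at most $2iS$, by Banach's indicatrix formula. Otherwise some such value is taken $i+1$ times. By Rolle's theorem, each of $\dot Y,\dots,Y^{(i)}$ then has a zero in $I$. In particular, $|Y^{(i)}|$ is bounded on $I$ by its oscillation. With $X=S^{-1}\max_I|Y|$, we obtain
\[
\int_I|\dot Y|\,dt\le\ell^i\max_I|Y^{(i)}|\le S\big(1+c+2cX^{\gamma/(i+\gamma)}\big).
\]
Since $|Y|\le S$ somewhere in $I$, this gives $X\le2+c+2cX^{\gamma/(i+\gamma)}$. The exponent is less than one, so $X\le C$, and the contribution is at most $CS$.
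\end{IEEEproof}

For our values of $i$ and $\gamma$,
\[
\alpha:=\gamma-\frac1{i+\gamma}>0 .
\]
Indeed, if $i\ge2$ then $id\ge i+d=N$, so $\gamma i\ge1$. If $i=1$ then $\gamma\ge\frac23$, so $\gamma(1+\gamma)>1$. Summing the bound of Lemma \ref{lem:tv} over $S=2^{-j}\epsilon$, $j\geq0$, therefore gives
\begin{equation}\label{sing}
\int_{\{0<|Y|\le\epsilon\}}|Y|^{\gamma-1}|\dot Y|\,dt\le C(1+\tau+V)\,\epsilon^\alpha\qquad(0<\epsilon\le1).
\end{equation}

Now take a bad solution of the new system. From here on, constants do not depend on $\omega$ or on the solution. Since $\xi$ and $p$ are bounded, so are $x$, $\dot y$ and $\dot z$. Let $b^\top$ be row $a$ of $M^{-1}$. The injections with index below $i$ vanish, so
\begin{equation}\label{Yi}
Y^{(i)}=b^\top x_{i+1}+b^\top\tilde\psi_i=b^\top\xi_{i+1}+b^\top\tilde\psi_i+b_a\,p .
\end{equation}
The function $\tilde\psi_i$ does not depend on $\omega$. By (\ref{holder}), $f_2=b^\top\tilde\psi_i$ is $\gamma$-H\"older in time with a uniform constant.

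First use the middle expression in (\ref{Yi}), with $f_1=b^\top x_{i+1}$ and $f_3=0$. For fixed $\omega$ this $f_1$ is Lipschitz. So (\ref{sing}) shows that $|Y|^{\gamma-1}|\dot Y|$ is integrable on $\{Y\ne0\}$. Each term of the series for $p(Y,Z)$ is Lipschitz in time. By (\ref{Pbound}) and the boundedness of the terms of $p_z$ for fixed $\omega$, the derivatives of these terms are summable in $L^1$. Hence $p(Y,Z)$ is absolutely continuous, and (\ref{changes}) is justified.

Next use the last expression in (\ref{Yi}), with $f_1=b^\top\xi_{i+1}$ and $f_3=b_ap$. The variation $V$ of $f_1$ is finite by the previous paragraph. The hypothesis on $f_3$ holds because $|p|\le C|Y|^\gamma$ and $Y$ is bounded. By (\ref{changes}), $\dot\xi_{i+1}$ is uniformly bounded apart from the term $p_y\dot Y$. Splitting this term at $|Y|=\epsilon$ gives
\[
V\le C\epsilon^{\gamma-1}+C(1+V)\epsilon^\alpha .
\]
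Choosing one $\epsilon$ with $C\epsilon^\alpha\le\frac12$, we get $V\le C$. Thus (\ref{sing}) yields the uniform estimate
\begin{equation}\label{key}
\int_{\{|Y|\le\epsilon\}}|p_y\dot Y|\,dt\le C\epsilon^\alpha\qquad(0<\epsilon\le1).
\end{equation}

\subsubsection{Averaging}
Suppose that bad solutions exist for a sequence $\omega\to\infty$. By (\ref{changes}) and (\ref{key}), each component of $\xi$ changes by at most $C\epsilon^{\gamma-1}|t-t'|+C\epsilon^\alpha$ between times $t$ and $t'$, for every $\epsilon\in(0,1]$. So the $\xi$ are equicontinuous, and a subsequence converges uniformly. We show that the limit solves the old system.

Let $F(y,z,\theta)$ be any of the four functions
\[
P-\psi,\qquad P_y,\qquad PP_y,\qquad \frac{g}{1+R}-g .
\]
In each case $\langle F(1+R)\rangle=0$, by (\ref{means}). Fix $\epsilon\in(0,1]$, let $\zeta_\epsilon(y)=\zeta(2y/\epsilon)$, and put
\[
\Phi(y,z,\theta)=\frac{\zeta_\epsilon(y)}{g(y,z)}\int_0^\theta F(y,z,\theta')\big(1+R(y,z,\theta')\big)\,d\theta' .
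\]
For bounded $y$, this function is smooth and periodic in $z$ and $\theta$. So it is bounded together with its first derivatives. Since $\dot Z=g/(1+R)$ where $Y\neq0$,
\[
\frac{d}{dt}\Phi(Y,Z,\omega Z)=\Phi_y\dot Y+\Phi_z\dot Z+\omega\,\zeta_\epsilon(Y)F(Y,Z,\omega Z).
\]
The integral of $\zeta_\epsilon(Y)F(Y,Z,\omega Z)$ over any subinterval is therefore at most $C_\epsilon/\omega$ in absolute value. These functions are uniformly bounded, so they tend to zero weakly-$*$ in $L^\infty$. We apply this to the three changes in (\ref{changes}).
\begin{itemize}
\item The integrals of $\zeta_\epsilon(p-\psi)$ tend to zero, and $|(1-\zeta_\epsilon)(p-\psi)|\le C\epsilon^\gamma$. As $\epsilon$ is arbitrary, the integrals of $p-\psi$ tend to zero.
\item We have $\dot Y=b^\top(\xi_2+\tilde\psi_1)+\beta p$, where $\beta=b_a$ if $i=1$ and $\beta=0$ otherwise. The first summand converges uniformly. So the choices $F=P_y$ and $F=PP_y$ show that the integrals of $\zeta_\epsilon p_y\dot Y$ tend to zero. By (\ref{key}), the same holds for $p_y\dot Y$.
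\item On a compact interval where the limit of $Y$ does not vanish, $\zeta_\epsilon(Y)=1$ for small $\epsilon$ and large $\omega$. There the integrals of $\tilde g-g$ tend to zero, so the limit satisfies $\dot Z=g(Y,Z)$.
\end{itemize}
All other injections are continuous, the other integrator equations are continuous where their outputs do not vanish, and the bound $|\dot z|\le2k$ passes to the limit. The limit is thus a bad solution of the old system for $W=\|x\|$, which is impossible. By Lemma \ref{lem:contr}, the new system is stable for every sufficiently large integer $\omega$. This proves Lemma \ref{lem:remove} and Theorem \ref{th:main}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:noise}}

We prove slightly more, for use in Section \ref{sec:ex}. Perturb the closed loop of Theorem \ref{th:main} in three ways: the controller receives $y+\nu(t)$, a term $w(t)$ is added to $\dot x_n$, and $M=M(t)\in\cM$ is locally Lipschitz in time.

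\begin{lemma}\label{lem:rob}
There is $\sigma>0$ with the following property. Let $s=4^j$, $j\in\mathbb Z$. Suppose that, along a solution of the perturbed loop,
\begin{equation}\label{small}
|\nu|\le\sigma s^N,\qquad |w|\le\sigma s,\qquad |\dot M|\le\sigma/s
\end{equation}
at almost every time at which $\|x\|\le2As$. Then (\ref{contr}) holds for this $s$ and $W=\|x\|$, with the constants $A,T$ of Theorem \ref{th:main}.
\end{lemma}

\begin{IEEEproof}
By scaling we may take $s=1$ and $t_0=0$. If no $\sigma$ works, there is a sequence of bad solutions along which $\nu$, $w$ and $\dot M$ tend to zero in $L^\infty$. These solutions are uniformly Lipschitz, so a subsequence converges uniformly, and $M(\cdot)$ tends to a constant in $\cM$. The control law is continuous, and the integrator equation for $z_a$ is continuous off $y_a=0$. So the limit is a bad solution of the unperturbed loop, contrary to (\ref{S}).
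\end{IEEEproof}

For Theorem \ref{th:noise} we have $w=0$ and $\dot M=0$, and we may assume $\varepsilon>0$. Let $s_*$ be the least number $4^j$ with $\sigma s_*^N\ge\varepsilon$, so that $s_*<4(\varepsilon/\sigma)^{1/N}$. Then (\ref{contr}) holds for all $s=4^j\ge s_*$. Once $\|x\|\le s_*$, the solution stays in $\{\|x\|\le2As_*\}$. If $\|x(0)\|>s_*$, start with $\|x(0)\|\le s<4\|x(0)\|$ and iterate (\ref{contr}). The solution stays in $\{\|x\|\le2As\}$ and reaches $\{\|x\|\le s_*\}$ before the time $\frac43sT$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:nec}}

The argument is a nonlinear form of the trace obstruction familiar from vibrational control \cite{Mee80,Mor04}. Let $f$ be the closed loop vector field in the variables $(x_1,\dots,x_n,z)$. Since $n\ge2$, the equation for $x_i$ does not contain $x_i$, for any $i\le n$. Hence $\operatorname{div}f=\operatorname{div}_zg$.

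Write $\rho=-z_0$, and put
\[
\Omega=\{\|x\|<s\},\qquad K=\{\|x\|\le s/(2A)\},\qquad \tau=Ts/(2A).
\]
Suppose that (\ref{S}) holds for initial states in $K$. All Filippov solutions from $K$ then stay in $\{\|x\|\le s/2\}$ and have $x(\tau)=0$.

Let $f_\epsilon$ be a mollification of $f$. Uniform limits of trajectories of $f_\epsilon$, as $\epsilon\to0$, are Filippov solutions \cite[\S\S7--8]{Fil88}. By compactness, for small $\epsilon$ the trajectories of $f_\epsilon$ from $K$ stay in $\{\|x\|\le3s/4\}$ on $[0,\tau]$, and their end points tend to $x=0$ uniformly. Let $K_t$ be the image of $K$ under the flow of $f_\epsilon$. Then $\operatorname{vol}K_\tau\to0$, while Liouville's formula gives
\[
\frac{d}{dt}\operatorname{vol}K_t=\int_{K_t}\operatorname{div}f_\epsilon .
\]

In case 1, $|\operatorname{div}f_\epsilon|\le C$ on $\Omega$. So $\operatorname{vol}K_\tau\ge\exp(-C\tau)\operatorname{vol}K$, a contradiction.

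In case 2, the integral is at most $\int_\Omega|\operatorname{div}_zg|$ in absolute value for small $\epsilon$. Hence
\[
(2A)^{-D}\operatorname{vol}\Omega=\operatorname{vol}K\le\tau\int_\Omega|\operatorname{div}_zg| .
\]
The set $\Omega$ is a product of cubes and $g$ depends only on $(y,z)$, so this is (\ref{lower}).

Finally, $k_{I,a}\in\cH_0$ and (\ref{Hd}) give $|\operatorname{div}_zg|\le C\sum_a|y_a|^{-1/N}$ for the controller of Theorem \ref{th:main}. The mean of the right-hand side over the box is a constant times $1/s$. \hfill$\blacksquare$

\section{Mechanical Examples}\label{sec:ex}

For a single mass ($n=2$, $m=1$), Lemma \ref{lem:remove} is used once, with $d=2$ and $\psi=-l_1\sg{y}{2/3}$. With $\vartheta_j=4^{-j}\omega z+64^{-j}By$ and $Q=\sum_j256^j\varphi_j\varphi_j'$, the controller is
\begin{align*}
u&=z-l_2\sg{y}{1/3}+\frac{kB\omega}{1+R}\sg{y}{0}\sum_j4^j\varphi_j(y)\sin\vartheta_j,\qquad\qquad
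\dot z=-\frac{k}{1+R}\sg{y}{0},\\
R&=\frac2B\sum_j\chi_j(y)\Big[-16^{-j}l_1\sg{y}{2/3}\cos\vartheta_j+4^{-j}Q(y)\sin2\vartheta_j\Big].
\end{align*}
Each sum has at most two nonzero terms. One chooses $k>L$, then $l_1,l_2$ from Lemma \ref{lem:base}, then $B$ large, and finally the integer $\omega$ large. In comparison with (\ref{dic}), the velocity term is replaced by an oscillating force whose phase is set by the integrator. The ripple $R$ makes some parts of each cycle last slightly longer than others, and this produces the damping.

Consider now a fully actuated manipulator
\begin{equation}\label{robot}
M(q)\ddot q+c(q,\dot q)=u+\rho_0(t),\qquad q\in\R^m,
\end{equation}
where $c$ collects Coriolis, gravity and viscous forces. The pendulum of \cite{Mor15} is a special case. For a reference $r(t)$ put
\[
x_1=y=q-r,\qquad x_2=M(q)\dot y,\qquad \rho=\rho_0-M(r)\ddot r-c(r,\dot r),\qquad x_3=z+\rho .
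\]

\begin{corollary}
Suppose that $M(\cdot)$ and $c$ are locally Lipschitz, that $M(q)\in\cM$ for all $q$, that $r,\dot r,\ddot r$ are bounded, and that $\rho$ has Lipschitz constant $L$. Apply to (\ref{robot}) the controller constructed in Theorem \ref{th:main} for $n=2$. Then (\ref{S}) holds, with other constants, for all sufficiently small $\|x(0)\|$. In particular, these solutions satisfy $q=r$ after a finite time.
\end{corollary}

\begin{IEEEproof}
Along a solution, $M(q)\dot x_1=x_2$ and $\dot x_2=u+\rho+w$, where
\[
w=\dot M\dot y-\big(M(q)-M(r)\big)\ddot r-\big(c(q,\dot q)-c(r,\dot r)\big)
\]
and $\dot M$ is the time derivative of $M(q(t))$. While $\|x\|\le1$, we have $|\dot M|\le C$ and $|w|\le C(|x_1|+|x_2|)\le2C\|x\|^2$. So (\ref{small}) holds on $\{\|x\|\le2As\}$ for all small $s$. Lemma \ref{lem:rob} gives (\ref{contr}) for these $s$, and we conclude as in Lemma \ref{lem:contr}.
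\end{IEEEproof}

Each joint uses only its own position error and one integrator. The design depends on the model only through $m$, $\mu_1$, $\mu_2$ and $L$.

\section{Conclusion}\label{sec:end}

For a chain of integrators of any length, with unknown constant inertia within known bounds, one discontinuous integrator per output is all the dynamics needed for global finite time rejection of Lipschitz perturbations by continuous output feedback. For relative degree two or more this is impossible with a constant integral gain. It becomes possible with an arbitrarily small ripple on that gain, matched to an oscillating proportional gain, and the order of the required oscillation is the one in (\ref{lower}).

The frequencies $\omega$ come from a compactness argument, and the proportional gain grows with them. We therefore claim no practical advantage over observer-based designs. It remains open how small the proportional gain can be, and whether the result for manipulators can be made global.

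\end{document}
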